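# CONJUGATES OF INTEGRAL FUNCTIONALS ON VON NEUMANN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Rockafellar showed that the conjugate of a convex integral functional on $L^\infty$ splits into an absolutely continuous term and a singular term, the latter being the support function of the effective domain. Here $L^\infty$ is replaced by any σ-finite von Neumann algebra, the measure by a faithful normal semifinite weight, and the integrand by a nonnegative function of noncommuting variables which respects direct sums and equivalence. The splitting is proved, without any interior point condition, for every proper, convex, σ-weakly lower semicontinuous functional of this kind. We then determine exactly which algebras and weights allow convexity and semicontinuity to be dropped for all integrands. Algebras of type III always do. For a finite weight the criterion is the absence of a type II₁ summand, and for a trace it is that the algebra be finite of type I.**

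Throughout, $M$ is a σ-finite von Neumann algebra and $\varphi$ is a faithful, normal, semifinite weight on $M$. We write $\widehat M_+$ for the extended positive cone of $M$. It consists of the positive self-adjoint operators affiliated with $M$, with $+\infty$ admitted as a spectral value. This cone is closed under sums and under the maps $h\mapsto aha^*$, $a\in M$, and $\varphi$ extends to it additively and normally [7].

For a projection $p\in M$, let $X_p$ be the real Banach space of $n$-tuples of self-adjoint elements of $pMp$, with $\|x\|=\max\|x_i\|$. Put $X=X_1$. By an *integrand* we mean a family $f$ of maps $f_p:X_p\to\widehat M_+$ such that

(a) $f_{p+q}(x+y)=f_p(x)+f_q(y)$ whenever $pq=0$, $x\in X_p$ and $y\in X_q$;

(b) $f_{ss^*}(sxs^*)=sf_{s^*s}(x)s^*$ whenever $s\in M$ is a partial isometry and $x\in X_{s^*s}$.

These conditions are modelled on the axioms for free functions [9]. They involve no continuity or measurability. The objects of this paper are the functional

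$$I_f(u)=\varphi(f_1(u)),\qquad u\in X, \tag{1.1}$$

its effective domain $C=\{u\mid I_f(u)<+\infty\}$, and its conjugate

$$I_f^*(v)=\sup\{v(u)-I_f(u)\mid u\in X\},\qquad v\in X^*. \tag{1.2}$$

One example is $f_p(x)=p\,\phi(P(x))$, where $\phi:R^1\to[0,+\infty]$ is a Borel function and $P$ is a self-adjoint polynomial in noncommuting variables with central coefficients. Constraints given by C\*-relations are also described by integrands (Lemma 3), and sums of integrands are integrands.

Every $v\in X^*$ is uniquely the sum of a normal functional $v_a$ and a singular functional $v_s$ [19, III.2]. Assuming $C\neq\emptyset$, we ask whether

$$I_f^*(v)=I_f^*(v_a)+\delta_C^*(v_s)\quad\text{for every } v\in X^*, \tag{1.3}$$

where $\delta_C^*(v)=\sup\{v(u)\mid u\in C\}$.

For $M=L^\infty(T)$, with $\varphi$ the integral for a σ-finite measure, this is the basic theorem of Rockafellar [16, Theorem 1]. His hypotheses make a normal convex integrand $f(t,x)$ nonnegative after subtraction of an affine function with summable coefficients, and that subtraction does not affect (1.3). Then $f_p(x)(t)=p(t)f(t,x(t))$ satisfies (a) and (b). The term $I_f^*(v_a)$ equals $I_{f^*}(u^*)$, with $u^*$ the density of $v_a$, by his earlier result [15, Theorem 2].

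The theorem has since been extended to nonconvex integrands [17], to functions with values in infinite-dimensional spaces [4], and to Orlicz and Fréchet function spaces [12, 18]. Owari [11] obtained two-sided bounds for suprema of integral functionals. All of this work concerns functions on a measure space. On von Neumann algebras, conjugacy is known for particular functionals, notably relative entropy [13], but we know of no general counterpart of (1.3).

The commutative proof takes two functions in $C$ and uses one on a large set and the other on a small set carrying $v_s$. In a factor there are no central projections to cut with. Cutting with another projection $p$ changes the values of $f$ and can destroy a constraint. Moreover, $\varphi(php)$ may be infinite when $\varphi(h)$ is finite.

In §2 we show that (1.3) nevertheless holds for every $M$ and $\varphi$ if $I_f$ is convex and σ-weakly lower semicontinuous, or if $f$ satisfies an operator Jensen inequality (Theorem 1). This contains Rockafellar's theorem and has the corresponding consequences for subgradients and weak compactness. The normal term is in general left in the form $I_f^*(v_a)$, since there is no pointwise conjugate of $f$ with which to express it.

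The larger part of the paper concerns the role of convexity, which is superfluous in the commutative case. Theorem 2 says that (1.3) holds for *all* integrands exactly when every nonzero central projection outside the finite type I part of $M$ majorizes an infinite projection of finite weight. Sufficiency is proved in §3. Necessity is proved in §4, by an example in six variables based on Kazhdan's property (T). In §5 we show that, on a factor with a finite weight, no such example can be built from a nuclear C\*-algebra.

**2. The convex case.** We use the comparison theory of projections [8, Chapter 6] freely, writing $\sim$ and $\precsim$ for equivalence and subequivalence.

Two facts about singular functionals are needed [19, III.2 and Theorem III.3.8]. First, the normal and the singular functionals are each invariant under left and right multiplication by $M$. Second, a positive functional is singular if and only if every nonzero projection majorizes a nonzero projection on which it vanishes.

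The inequality $\le$ in (1.3) is immediate from (1.2). Hence (1.3) is equivalent to

$$I_f^*(v)\ge v_a(u)-I_f(u)+v_s(w)\qquad (u,w\in C,\ v\in X^*). \tag{2.1}$$

An element $\psi$ of $X^*$ is an $n$-tuple of hermitian functionals, and we put $|\psi|=\sum(\psi_i^++\psi_i^-)$. If $y\in X$ and $pyp=0$, then $y=(1-p)y+py(1-p)$. The Cauchy–Schwarz inequality therefore gives

$$|\psi(y)|\le 2\|y\|\,\big(|\psi|(1)\,|\psi|(1-p)\big)^{1/2}. \tag{2.2}$$

Finally, for $h\in\widehat M_+$ and $a\in M$ let

$$N_h(a)=\varphi(aha^*)^{1/2}\in[0,+\infty].$$

This quantity increases with $h$. It is subadditive in $a$ when $h$ is bounded, and hence for every $h$ by passage to increasing limits.

THEOREM 1. *Let $f$ be an integrand with $C\neq\emptyset$. Formula (1.3) holds under either of the following assumptions:*

(i) *$I_f$ is convex and σ-weakly lower semicontinuous;*

(ii) *$f_p(pup)\le pf_1(u)p$ for every $u\in C$ and every projection $p$.*

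The projections used in the proof come from the following lemma.

LEMMA 1. *Let $h\in\widehat M_+$ have finite weight, and let $\theta$ be a positive singular functional. There are orthogonal projections $e_1,e_2,\dots$ with sum $1$ and $\theta(e_i)=0$, and numbers $\lambda_i\in[0,+\infty)$, such that $g=\sum\lambda_ie_i$ satisfies $h\le g$ and $\varphi(g)<+\infty$. If*

$$p_k=e_1+\dots+e_k,\qquad q_k=1-p_k,$$

*then $\theta(p_k)=0$ and $N_g(q_k)\to0$.*

*Proof.* Since $\varphi$ is faithful, the spectral projection of $h$ at $+\infty$ is zero. Let $E_j$, for each integer $j$, be the spectral projection of $h$ for $(2^{j-1},2^j]$. Put $g=\sum2^jE_j$, so that $h\le g\le2h$.

By the criterion for singularity and a maximality argument, each $E_j$, and also the kernel projection of $h$, is an orthogonal sum of projections annihilated by $\theta$. Only countably many nonzero terms occur, because $M$ is σ-finite. Enumerate them as $e_i$, adding zeros if necessary. Then $N_g(q_k)^2=\sum_{i>k}\lambda_i\varphi(e_i)$, with $0\cdot\infty=0$, and this is the tail of a convergent series. ∎

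*Proof of Theorem 1.* Fix $u,w\in C$ and $v\in X^*$. Apply Lemma 1 to $h=f_1(u)+f_1(w)$ and $\theta=|v_s|$, and put

$$z_k=p_kup_k+q_kwq_k,\qquad z_k'=p_kwp_k+q_kuq_k.$$

Then $z_k\to u$ and $z_k'\to w$ σ-strongly. Thus $v_a(z_k)\to v_a(u)$, while $v_s(z_k)=v_s(w)$ by (2.2). To obtain (2.1) it remains to prove

$$\limsup I_f(z_k)\le I_f(u). \tag{2.3}$$

Under (ii), this follows from

$$I_f(z_k)\le N_{f_1(u)}(p_k)^2+N_{f_1(w)}(q_k)^2\le\big(I_f(u)^{1/2}+N_g(q_k)\big)^2+N_g(q_k)^2 .$$

Under (i) we average over a symmetry, a device found in Davis [6]. Let $s_k=1-2q_k$. By (b),

$$I_f(s_kus_k)^{1/2}=N_{f_1(u)}(s_k)\le I_f(u)^{1/2}+2N_g(q_k).$$

The midpoint of $u$ and $s_kus_k$ is $p_kup_k+q_kuq_k$, so convexity gives

$$\limsup I_f(p_kup_k+q_kuq_k)\le I_f(u).$$

The same holds with $w$ in place of $u$. By (a),

$$I_f(z_k)+I_f(z_k')=I_f(p_kup_k+q_kuq_k)+I_f(p_kwp_k+q_kwq_k).$$

The upper limit of the left side is therefore at most $I_f(u)+I_f(w)$. Lower semicontinuity gives $\liminf I_f(z_k')\ge I_f(w)$, and (2.3) follows. ∎

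COROLLARY 1A. *Under the hypothesis of Theorem 1, let $u\in C$. Then $v\in\partial I_f(u)$ if and only if $v_a\in\partial I_f(u)$ and $v_s(w)\le v_s(u)$ for all $w\in C$.*

*Proof.* We have $I_f^*(v_a)\ge v_a(u)-I_f(u)$ and $\delta_C^*(v_s)\ge v_s(u)$. By (1.3), the equation $I_f^*(v)=v(u)-I_f(u)$ says that both are equalities. ∎

COROLLARY 1B. *If $I_f$ satisfies* (i) *and is finite on all of $X$, then each set $\{v\in X^*\mid I_f^*(v)\le\alpha\}$, $\alpha\in R^1$, consists of normal functionals and is weakly compact in the predual of $X$.*

*Proof.* Here $\delta_C^*(v_s)=+\infty$ unless $v_s=0$. A finite, lower semicontinuous convex function on a Banach space is bounded near the origin, so the level set is bounded. It is also weak\* closed. On normal functionals the weak\* topology of $X^*$ is the weak topology of the predual. ∎

Condition (b) excludes noncentral coefficients in $f$, although $\varphi$ need not be a trace. Such coefficients can be admitted under an interior point condition on the term containing them.

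COROLLARY 1C. *Let $f$ and $f'$ be integrands in $n$ and $m$ variables, both satisfying* (i). *Let $a$ be a self-adjoint $m$-tuple, and let each of the $m$ coordinates of $\Lambda u$ be a finite sum of terms $c^*u_id+d^*u_ic$ with $c,d\in M$. Suppose that $I_{f'}$ is finite and norm continuous at $\Lambda\bar u+a$ for some $\bar u\in C$. Then $F(u)=I_f(u)+I_{f'}(\Lambda u+a)$ satisfies*

$$F^*(v)=F^*(v_a)+\delta^*_{\operatorname{dom}F}(v_s),\qquad v\in X^*. \tag{2.4}$$

*Proof.* By the Fenchel–Rockafellar duality theorem [14], there is a functional $y$ with

$$F^*(v)=I_f^*(v-\Lambda^*y)+I_{f'}^*(y)-y(a).$$

The map $\Lambda^*$ preserves both normality and singularity. If $C'$ is the domain of $I_{f'}$, Theorem 1 turns the right side into

$$\big[I_f^*(v_a-\Lambda^*y_a)+I_{f'}^*(y_a)-y_a(a)\big]+\big[\delta_C^*(v_s-\Lambda^*y_s)+\delta_{C'}^*(y_s)-y_s(a)\big].$$

By the definition of the conjugate, the first bracket is at least $F^*(v_a)$ and the second is at least $\delta^*_{\operatorname{dom}F}(v_s)$. The reverse inequality in (2.4) is immediate. ∎

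REMARK. The continuity assumption cannot be omitted. Let $M$ be an infinite-dimensional factor generated by self-adjoint elements $b_1,b_2$. Take $n=1$, $f=0$, $a=0$ and $\Lambda u=(i[u,b_1],i[u,b_2])$, and let $I_{f'}$ be the indicator of the origin. Then $F$ is the indicator of the scalars. If $v$ is a singular state minus a normal state, the two sides of (2.4) are $0$ and $+\infty$.

EXAMPLE. Let $\varphi=\tau$ be a tracial state, let $n=1$, and let $I_f(u)=\tau(\phi(u))$, where $\phi\ge0$ is lower semicontinuous and convex with nonempty domain $D$. For self-adjoint $y\in L^1(M,\tau)$, the function $(S,S')\mapsto\tau(1_S(u)1_{S'}(y))$ defines a probability measure on the plane. Integrating Young's inequality gives

$$\tau(uy)\le\tau(\phi(u))+\tau(\phi^*(y)).$$

Applying [15, Theorem 2] in the commutative algebras generated by $u$ and by $y$, we see that the two trace functionals are mutually conjugate. In particular (i) holds.

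Every $u\in C$ has spectrum in $\operatorname{cl}D$, and $C$ contains $\{u\mid\alpha\le u\le\beta\}$ whenever $\alpha,\beta\in D$. Hence, if $v_a=\tau(y\,\cdot)$, formula (1.3) reads

$$I_f^*(v)=\tau(\phi^*(y))+(\sup D)\|v_s^+\|-(\inf D)\|v_s^-\|,$$

with $0\cdot\infty=0$.

**3. Integrands without convexity.** Let $c_0$ be the largest central projection for which $Mc_0$ is finite and of type I.

THEOREM 2. *The following conditions on $M$ and $\varphi$ are equivalent:*

(A) *Formula (1.3) holds for every $n$ and every integrand with $C\ne\emptyset$.*

(B) *Formula (1.3) holds whenever $n=6$, $C$ is nonempty and bounded, and $I_f$ is σ-strongly lower semicontinuous.*

(H) *Every nonzero central projection $c\le1-c_0$ majorizes an infinite projection of finite weight.*

Plainly (A) implies (B). That (B) implies (H) is shown in §4. To deduce (A) from (H), we replace the compressions of §2 by a copy of the full direct sum of $u$ and $w$. The room for this copy must be found among projections that commute with the operator $g$ of Lemma 1.

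LEMMA 2. *Suppose that $M$ is properly infinite. Let $(e_i)$ be a sequence of orthogonal projections with sum $1$, and let $\mathscr P$ be the set of projections commuting with every $e_i$. Let $E\in\mathscr P$ satisfy $E\sim1$. Then:*

(1) *every projection $R\in M$ is equivalent to a member of $\mathscr P$ lying under $E$;*

(2) *$E$ majorizes an infinite orthogonal sequence of members of $\mathscr P$, each equivalent to $1$.*

*Proof.* (1) Take a maximal family of nonzero partial isometries whose initial projections are orthogonal and lie under $R$, and whose final projections are orthogonal and each lie under some $Ee_i$. Let $R_0$ and $E_0$ be the sums of the initial and of the final projections. Then $R_0\sim E_0\in\mathscr P$.

Let $c$ be the central support of $R-R_0$. Maximality gives $c(E-E_0)e_i=0$ for every $i$. Hence $cR_0\sim cE_0=cE\sim c$, and the Schröder–Bernstein theorem gives $cR\sim cE_0$. Also $(1-c)R=(1-c)R_0\sim(1-c)E_0$. Thus $R\sim E_0$.

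(2) In a σ-finite algebra a properly infinite projection is equivalent to its central support. After splitting $M$ into countably many central summands, we may therefore assume either that some $Ee_i$ is equivalent to $1$, or that every $Ee_i$ is finite.

In the first case, divide that projection into infinitely many copies of $1$. In the second case, removing a finite projection from $E$ leaves a projection equivalent to $1$. Repeated use of (1) then yields orthogonal projections $r_{li}\in\mathscr P$ under $E$, for $l,i\ge1$, with $r_{li}\sim Ee_i$. For each $l$, the sum $\sum_ir_{li}$ is equivalent to $E$. ∎

*Proof that* (H) *implies* (A). Fix $u,w\in C$ and $v\in X^*$, and put $\theta=|v_s|$. We must verify (2.1).

*Reduction to central summands.* Suppose that $1=\sum_{j\ge1} c_j$ with $c_j$ central, and that (2.1) holds for the restrictions of the data to each $Mc_j$. Put $d_k=\sum_{j>k}c_j$. By (a), the supremum (1.2) splits over $c_1,\dots,c_k,d_k$. Using (2.1) on the first $k$ summands and the point $d_kw$ on the last, we get

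$$I_f^*(v)\ge v_a(u-d_ku+d_kw)-I_f(u)-\varphi(d_kf_1(w))+v_s(w).$$

Letting $k\to\infty$ gives (2.1) in $M$.

Every infinite projection has a nonzero properly infinite central part. By (H) and a maximality argument, it is therefore enough to treat two cases: $M$ is of type $\mathrm I_m$ with $m$ finite, or $M$ is properly infinite and has a projection $R\sim1$ with $\varphi(R)<+\infty$.

*The case of type $\mathrm I_m$.* Write $1$ as a sum of $m$ equivalent abelian projections. The corresponding corners are copies of the center, and $\theta$ is singular on each of them. Hence $\theta$ is singular on the center, and $1=\sum c_j$ with $c_j$ central and $\theta(c_j)=0$. On $Mc_j$ the functional $v_s$ vanishes and (2.1) is trivial. The reduction above completes this case.

*The properly infinite case.* Apply Lemma 1 to

$$h=f_1(u)+f_1(w)+2R.$$

Let $\mathscr P$ be the set of projections commuting with the resulting $e_i$. Members of $\mathscr P$ commute with $g$. Consequently $e\mapsto N_g(e)^2$ is finite and additive on $\mathscr P$, and

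$$N_g(ae)\le N_g(a)\qquad(a\in M,\ e\in\mathscr P). \tag{3.1}$$

Let $E$ be the sum of those $e_i$ for which $\lambda_i\ge1$. Then $\varphi(E)\le\varphi(g)<+\infty$. Since $2R\le g$, and $g\le1$ on the range of $1-E$, we have $R\wedge(1-E)=0$. Thus $R\precsim E$, so $E\sim1$. By Lemma 2 there are orthogonal projections $E_1,E_2,\dots$ in $\mathscr P$ under $E$, each equivalent to $1$.

Fix $\varepsilon>0$. Partition the sequence $(E_l)$ into infinitely many infinite subsequences. By finite additivity, the sum $G$ of one of them satisfies

$$N_g(G)^2+|v_a|(G)+\theta(G)<\varepsilon . \tag{3.2}$$

The weights of its terms tend to zero. We can therefore select distinct terms $E_{ji}$ of that subsequence, for $j,i\ge1$, such that

$$\sum_{j,i}\lambda_i\varphi(E_{ji})<\varepsilon . \tag{3.3}$$

Put $r_0=1$. Given $r_{j-1}\in\mathscr P$, use Lemma 2 to choose, for each $i$, a partial isometry $s_{ji}$ from $r_{j-1}e_i$ onto a member of $\mathscr P$ under $E_{ji}$. Set

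$$s_j=\sum_is_{ji},\qquad r_j=s_js_j^*\in\mathscr P .$$

The projections $r_1,r_2,\dots$ are orthogonal, and their sum $r$ lies under $G$. The operator $s_1$ is an isometry onto $r_1$, and $S=\sum_{j\ge2}s_j$ is a partial isometry from $r$ onto $r-r_1$. By construction,

$$s_1gs_1^*+SgS^*=\sum_{j,i}\lambda_is_{ji}s_{ji}^* .$$

By (3.2) and (3.3), each of $N_g(r)$, $N_g(s_1)$ and $N_g(S)$ is less than $\sqrt\varepsilon$.

The operator $U=1-r+S$ is an isometry onto $1-r_1$, and $N_g(U-1)\le2\sqrt\varepsilon$. Take $p=p_k$ and $q=q_k$ from Lemma 1, with $k$ so large that $N_g(q)^2+|v_a|(q)<\varepsilon$. Define

$$V=Up+s_1q,\qquad W=Uq+s_1p,\qquad z=VuV^*+WwW^* .$$

Since $U$ and $s_1$ are isometries with complementary ranges, so are $V$ and $W$. Hence $\|z\|\le\max(\|u\|,\|w\|)$, and (a) and (b) give

$$f_1(z)=Vf_1(u)V^*+Wf_1(w)W^* .$$

We have $V-1=(U-1)p+s_1q-q$ and $W=(U-1)q+s_1p+q$. By (3.1), both $N_g(V-1)$ and $N_g(W)$ are at most $4\sqrt\varepsilon$. Therefore

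$$I_f(z)\le\big(I_f(u)^{1/2}+4\sqrt\varepsilon\big)^2+16\varepsilon . \tag{3.4}$$

Finally, $p'=p(1-r)$ and $q'=q(1-r)$ are projections, because $r\in\mathscr P$. They satisfy $p'V=p'$, $q'W=q'$ and $p'W=q'V=0$. Thus

$$p'(z-u)p'=0,\qquad q'(z-w)q'=0 .$$

Also $|v_a|(1-p')<2\varepsilon$ and $\theta(1-q')<\varepsilon$. By (2.2), $v(z)\to v_a(u)+v_s(w)$ as $\varepsilon\to0$. Together with (3.4), this proves (2.1). ∎

Granting the remaining implication, we can read off the main special cases.

COROLLARY 2A. *Property* (A) *holds whenever $M$ is of type III. If $\varphi(1)<+\infty$, it holds exactly when $M$ has no summand of type II₁. If $\varphi$ is a trace, it holds exactly when $M$ is finite of type I. If $M=B(\ell^2)$ and $\varphi$ has density $D$ with respect to the usual trace, it holds exactly when $0$ is in the essential spectrum of $D$.*

*Proof.* By semifiniteness, every nonzero central projection majorizes a nonzero projection of finite weight, and in type III such a projection is infinite. For a finite weight, (H) says that $1-c_0$ has no nonzero finite central part. For a trace, every projection of finite weight is finite. In the last case, (H) asks for an orthonormal sequence with $\sum\|D^{1/2}\xi_j\|^2<+\infty$, and Weyl's criterion applies. ∎

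**4. An obstruction from property (T).** We first describe the integrands given by generators and relations. All homomorphisms below preserve adjoints.

LEMMA 3. *Let $A$ be a C\*-algebra generated by its unit and a self-adjoint $n$-tuple $a$, and let $b\in A$ be positive. There is an integrand $f$ such that*

$$I_f(u)=\begin{cases}\varphi(\sigma(b))&\text{if }u=\sigma(a)\text{ for a unital homomorphism }\sigma:A\to M,\\+\infty&\text{otherwise.}\end{cases} \tag{4.1}$$

*This functional has bounded domain and is σ-strongly lower semicontinuous.*

*Proof.* Given $x\in X_p$, call a projection $e\le p$ admissible if it commutes with $x$ and $\|eP(x)\|\le\|P(a)\|$ for every complex polynomial $P$ in noncommuting variables. For such an $e$ there is a unique homomorphism $\sigma$ with $\sigma(1)=e$ and $\sigma(a)=ex$.

For $e$ commuting with $x$, the norm inequality says that $e$ lies under the spectral projection of $|P(x)|$ for $[0,\|P(a)\|]$. Hence the supremum $e_p(x)$ of all admissible projections is admissible. Using its homomorphism $\sigma$, put

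$$f_p(x)=\sigma(b)+\infty\cdot(p-e_p(x)).$$

Property (b) is clear. In the situation of (a), maximality shows that $e_{p+q}(x+y)$ is fixed under conjugation by $1-2q$. It therefore commutes with $p$ and $q$ and equals $e_p(x)+e_q(y)$, which gives (a). Formula (4.1) follows because $\varphi$ is faithful.

The tuples $\sigma(a)$ have norm at most $\|a\|$. If a net $\sigma_j(a)$ converges σ-strongly, the polynomial inequalities pass to the limit. The limit is then of the form $\sigma(a)$, and $\sigma_j(b)\to\sigma(b)$ σ-strongly. Since a normal weight is lower semicontinuous, so is $I_f$. ∎

Let $\Gamma=SL_3(\mathbb Z)$. It is generated by an elementary matrix $\gamma_1$ and a cyclic permutation matrix $\gamma_2$. Its finite quotients supply pairwise inequivalent irreducible unitary representations $\pi_1,\pi_2,\dots$ of finite dimensions $d_1,d_2,\dots$. The group has property (T), and we use two consequences of this.

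(T1) There is a number $\kappa\in(0,1)$ such that, for every unitary representation $U$ of $\Gamma$ and every vector $\xi$,

$$\tfrac12\sum_{l=1}^2\operatorname{Re}\langle U(\gamma_l)\xi,\xi\rangle\le(1-\kappa)\|\xi\|^2+\kappa\|\xi_0\|^2,$$

where $\xi_0$ is the projection of $\xi$ on the invariant vectors [2, Chapter 1].

(T2) For each $k$, the full group C\*-algebra contains a projection which is $1$ in $\pi_k$ and $0$ in every irreducible representation not equivalent to $\pi_k$ [3, §17.2].

The idea of exploiting these projections in a direct sum of finite-dimensional representations is due to Wassermann [20].

We also use a standard fact about a normal semifinite trace $\tau$. If $F$ is a finite projection, there are central projections $d$ increasing to $1$ with $\tau(dF)<+\infty$.

*Proof that* (B) *implies* (H). Suppose that (H) fails. There is then a nonzero central projection $c\le1-c_0$ such that

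$$\text{every projection of finite weight under }c\text{ is finite.} \tag{4.2}$$

Choose a nonzero projection $q_0\le c$ of finite weight. Cutting $c$ and $q_0$ by a central projection, we may assume that $Mc$ is of type II or of type $\mathrm I_\infty$, and that it has a faithful normal semifinite trace $\tau$ with $\tau(q_0)=1$. Extend $\tau$ by zero on $M(1-c)$.

*The integrand.* We choose a C\*-subalgebra $B$ of $Mc$ containing $q_0$, orthogonal projections $q_1,q_2,\dots$ in $B$, and numbers $t_k>0$.

In type II, let $B$ be a unital copy in $q_0Mq_0$ of the infinite tensor product of all the matrix algebras. Take $q_k$ of trace $t_k=2^{-k}$. This algebra has two self-adjoint generators. Indeed, it is generated by the tensor product of the diagonal algebras and that of the circulant algebras, and each of these is the algebra of continuous functions on a Cantor set.

In type $\mathrm I_\infty$, let $B$ be a copy of the compact operators on $\ell^2$ in which $q_0$ has rank one. Take $q_k$ of rank $t_k=d_k$. This algebra also has two self-adjoint generators.

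In either case, $q_kBq_k$ contains the $d_k\times d_k$ matrices unitally. Moreover,

$$\mu(q_k)=t_k\,\mu(q_0) \tag{4.3}$$

for every $[0,+\infty]$-valued function $\mu$ on the projections of $B$ which is additive and invariant under equivalence.

Regard $\pi_k$ as a representation by unitaries of $q_kBq_k$, and put $\pi(\gamma)=\sum_{k\ge1}\pi_k(\gamma)\in M$. By (T2), each $q_k$ with $k\ge1$ lies in the norm closed span of $\pi(\Gamma)$. Define $a\in X$ by

$$a_{2l-1}+ia_{2l}=\pi(\gamma_l)\qquad(l=1,2),$$

with $a_5,a_6$ the generators of $B$.

Apply Lemma 3 with $b=q_0$ to the algebra obtained by adjoining a new unit to $C^*(a)$. The result is that $I_f(\sigma(a))=\varphi(\sigma(q_0))$ for every homomorphism $\sigma:C^*(a)\to M$, unital or not, and $I_f=+\infty$ elsewhere. In particular $a\in C$ and $I_f(0)=0$, so that $I_f^*(0)=0$.

*The singular functional.* For $x\in X$ put

$$v_k(x)=\frac1{2t_k}\sum_{l=1}^2\operatorname{Re}\tau\big(\pi_k(\gamma_l)^*(x_{2l-1}+ix_{2l})\big).$$

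Since $\tau(q_k)=t_k$, this is a bounded sequence in $X^*$ with $v_k(a)=1$. Let $v$ be a weak\* cluster point of it. Then $v(a)=1$.

The projections $P_j=1-\sum_{k>j}q_k$ increase to $1$, and $v(P_jxP_j)=0$ for all $x$. Thus $v_a(P_j\cdot P_j)$ is both normal and singular, and so vanishes. Letting $j\to\infty$ shows that $v$ is singular.

*The estimate.* We claim that, for every homomorphism $\sigma$ and every central projection $d$,

$$v(\sigma(a))\le1-\kappa+\kappa\min\big\{1,\ \tau(d\sigma(q_0))+\tau((1-d)q_0)\big\}. \tag{4.4}$$

Put $e=\sigma(\pi(1))$. On the Hilbert space $eL^2(Mc,\tau)q_k$ consider the unitary representation

$$U(\gamma)\eta=\sigma(\pi(\gamma))\,\eta\,\pi_k(\gamma)^*$$

and the vector $\xi=eq_k$. Then $\|\xi_0\|^2\le\|\xi\|^2\le t_k$, and the left side of (T1) equals $t_kv_k(\sigma(a))$.

An invariant vector $\eta$ satisfies $\sigma(y)\eta=\eta y$ for $y\in\pi(\Gamma)$, and hence for $y=q_k$. Thus $\sigma(q_k)\eta=\eta$. It follows that

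$$\|\xi_0\|^2\le\|\sigma(q_k)\xi\|^2=\tau(q_k\sigma(q_k)q_k)\le\tau(d\sigma(q_k))+\tau((1-d)q_k).$$

By (4.3), the right side equals $t_k[\tau(d\sigma(q_0))+\tau((1-d)q_0)]$. Hence (T1) gives (4.4) for each $v_k$, and therefore for $v$.

*The contradiction.* By (4.4) and $v(a)=1$, we have $\delta_C^*(v)=1$. If (1.3) held, then $I_f^*(v)=1$. There would be homomorphisms $\sigma_j$, $j\ge1$, such that, with $e_j=\sigma_j(q_0)$,

$$v(\sigma_j(a))\to1,\qquad\varphi(e_j)\le4^{-j}. \tag{4.5}$$

Every σ-weak cluster point of $(e_j)$ has weight zero, so $e_j\to0$ σ-weakly.

The element $h=\sum2^jce_j$ of $\widehat M_+$ has finite weight. Its spectral projection $F$ for $[1,+\infty]$ is therefore finite, by (4.2). From $(1-F)h(1-F)\le1$ we get $\|(1-F)ce_j\|^2\le1/2$, and hence

$$ce_j\le2e_jFe_j .$$

Choose a central projection $d$ with $\tau(dF)<+\infty$ and $\tau((1-d)q_0)<1/2$. Then

$$\tau(de_j)\le2\tau(dFe_jF)\to0 .$$

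Now (4.4) gives $\limsup v(\sigma_j(a))\le1-\kappa/2$, contrary to (4.5). Thus (B) fails, and the proof of Theorem 2 is complete. ∎

REMARK. For convex functionals, σ-strong and σ-weak lower semicontinuity coincide. The example therefore shows that convexity itself is needed in Theorem 1(i) whenever (H) fails. We have not determined whether fewer than six variables suffice for such an example.

**5. Application to nuclear relations.** Even where (H) fails, formula (1.3) holds for many nonconvex functionals of the form (4.1).

THEOREM 3. *Let $M$ be a factor and suppose that $\varphi(1)<+\infty$. If the algebra $A$ in Lemma 3 is nuclear and $C\neq\emptyset$, then the functional (4.1) satisfies (1.3).*

We shall use three known facts. In the third, $\|\cdot\|_2$ is the norm given by the normalized trace.

(N1) The identity map of a unital nuclear C\*-algebra is a pointwise norm limit of maps

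$$y\mapsto\sum_{l}\sum_{i,j}\omega_l(d_{li}^*yd_{lj})\,c_{li}^*c_{lj}, \tag{5.1}$$

where the sums are finite, the $\omega_l$ are pure states, and the $c_{li},d_{li}$ belong to the algebra. To see this, factor the identity approximately through a matrix algebra by completely positive maps. The first map corresponds to a positive functional on matrices over the algebra, which is approximated by positive combinations of pure states. The second corresponds to a positive matrix over the algebra, which is a sum of matrices $[c_i^*c_j]$ [3, §1.5].

(N2) For a pure state $\omega$ there is a net of positive elements $h$ of norm one with $\|hyh-\omega(y)h^2\|\to0$ for every $y$ [1]. In a faithful representation, the spectral projections $r$ of $h$ for $[1/2,1]$ are nonzero and satisfy $\|ryr-\omega(y)r\|\to0$.

(N3) A separable unital nuclear subalgebra of a II₁ factor generates a hyperfinite von Neumann algebra [5]. The latter has a unital trace-preserving embedding in every II₁ factor. By finite-dimensional approximation, any two such embeddings in the same factor are approximately unitarily equivalent, pointwise in $\|\cdot\|_2$.

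The combination of (N1) with (N2) is familiar from work of Matui and Sato [10].

*Proof of Theorem 3.* By Corollary 2A we may assume that $M$ is of type II₁, with normalized trace $\tau$. Let $u=\pi(a)$ and $w=\rho(a)$, where $\pi$ and $\rho$ are unital homomorphisms. Fix $v\in X^*$ and $0<\varepsilon<1/4$, and put $\mathscr F=\{1,a_1,\dots,a_n,b\}$.

The quotients $\pi(A)$ and $\rho(A)$ are nuclear. Choose a map (5.1) on $\rho(A)$, with $l=1,\dots,L$, which is within $\varepsilon$ of the identity on $\rho(\mathscr F)$.

By (N3), embed $\pi(A)''$ in two complementary corners of traces $\varepsilon$ and $1-\varepsilon$, add the embeddings, and conjugate by a suitable unitary. This gives a unital homomorphism $\pi':A\to M$ commuting with a projection $e$ of trace $\varepsilon$, such that $\|\pi'(y)-\pi(y)\|_2<\varepsilon$ on $\mathscr F$. Divide $e$ into nonzero projections $e_1,\dots,e_L$, and choose unital embeddings $\rho_l$ of $\rho(A)''$ in $e_lMe_l$. Then

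$$\sigma_0(y)=(1-e)\pi'(y)+\sum_l\rho_l(\rho(y))$$

is a unital homomorphism from $A$ to $M$.

Given $\delta>0$, (N2) supplies nonzero projections $r_l\le e_l$ with

$$\|r_l\rho_l(y')r_l-\omega_l(y')r_l\|<\delta$$

for all the elements $y'=d_{li}^*\rho(y)d_{lj}$, $y\in\mathscr F$. We take $\delta$ so small that $\delta\sum_l(\sum_i\|c_{li}\|)^2<\varepsilon$.

Since $v_s$ is singular, there are projections $q$ of arbitrarily small trace with $|v_s|(1-q)=0$. Let $R_l$ be the supremum over $i$ of the range projections of the operators $c_{li}q$. Each of these finitely many range projections has trace at most $\tau(q)$. We may therefore choose $q$ so that $\tau(q)<\varepsilon$ and $\tau(R_l)\le\tau(r_l)$ for all $l$. Let $s_l$ be a partial isometry from $R_l$ into $r_l$, and put

$$x=\sum_{l,i}\rho_l(d_{li})\,s_l\,c_{li}\,q .$$

In $x^*\sigma_0(y)x$ the terms with different values of $l$ vanish. The choices just made then give

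$$\|x^*\sigma_0(y)x-q\rho(y)q\|\le2\varepsilon,\qquad y\in\mathscr F. \tag{5.2}$$

Taking $y=1$, we see that the partial isometry $s$ in the polar decomposition of $x$ satisfies $s^*s=q$ and $\|x-s\|\le2\varepsilon$. Because $M$ is finite, there is a unitary $U$ with $Uq=s$ which is the identity on the complement of $q\vee ss^*$. Thus $\|U-1\|_2^2\le8\varepsilon$.

Put $\sigma=U^*\sigma_0(\cdot)U$, so that $q\sigma(y)q=s^*\sigma_0(y)s$. As $\varepsilon\to0$ we have, for $y\in\mathscr F$,

$$\|\sigma(y)-\pi(y)\|_2\to0,\qquad\|q(\sigma(y)-\rho(y))q\|\to0,$$

the second limit by (5.2). Normal functionals are $\|\cdot\|_2$-continuous on bounded sets, so the first limit gives

$$v_a(\sigma(a))-\varphi(\sigma(b))\to v_a(u)-I_f(u).$$

The second limit and (2.2) give $v_s(\sigma(a))\to v_s(w)$. This proves (2.1). ∎

COROLLARY 3A. *Let $M$ be a factor with $\varphi(1)<+\infty$, and let $\phi$ be a nonnegative continuous function on a nonempty compact set $K\subset R^n$. Define $I_f(u)=\varphi(\phi(u_1,\dots,u_n))$ if the $u_i$ commute and have joint spectrum in $K$, and $I_f(u)=+\infty$ otherwise. Then (1.3) holds.*

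*Proof.* Apply Theorem 3 to the algebra of continuous functions on $K$, with $a$ the coordinate functions and $b=\phi$. ∎
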